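# Optimizing the Initial Variance of Generative Models: Noise Schedules as Sparse Rulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** To sample a two-mode Gaussian mixture, a discretized probability flow ODE must resolve two ranges of noise levels, one for the weights of the modes and one for their variance. These ranges drift apart as the dimension $d$ grows, and the known remedy is to redesign the noise schedule for each $d$. We ask what can be achieved if the schedule is fixed and only the initial variance is tuned. A uniform grid then needs $\Theta(d^{1/4})$ steps, and every conventional design needs $\Omega(\log d)$. The optimum for all dimensions up to $d$ is $\Theta(\sqrt{\log d})$, attained by placing the steps at the marks of a sparse ruler. For arbitrary $K$-mode mixtures with a common isotropic variance and centers within $e^L$ standard deviations of each other, the optimum at accuracy $\varepsilon$ is $\Theta(L^{1-1/K}/\varepsilon)$. We also characterize the step budgets for which one schedule works in all dimensions.

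## 1 Introduction

A probability flow ODE turns Gaussian noise into data, and its cost is the number of steps in its discretization. Two design choices affect this number: the noise schedule and the variance $c^2$ of the initial noise. As in Aranguri, Biroli, Mézard and Vanden-Eijnden (2025), we take the velocity field to be exact and study only the discretization error.

Those authors begin with a schedule that is independent of $d$ and let $c$ carry all the dependence on dimension. On a two-mode Gaussian mixture they find a dichotomy. The variance preserving (VP) choice $c=1$ misses the weights of the modes, and the variance exploding (VE) choice $c=\sqrt d$ misses their variance. They resolve it by letting the schedule depend on $d$.

This leaves a question about their original setting. *How few steps suffice if the schedule is designed once, and only $c$ is fitted to the data?* The setting is also a practical one, because changing $c$ is the "timestep shift" used to move an image model between resolutions.

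The two features are decided at noise levels $\frac12\log d$ apart on a logarithmic scale, and changing $c$ translates both levels by the same amount. One might therefore expect that the schedule must cover the whole interval between them. In fact it only needs two groups of steps at the right *distance* from each other, and $n$ groups can realize about $n^2$ distances. We prove the following.

- On a uniform grid the best initial scale is $c\asymp d^{1/4}$. If $c$ interpolates monotonically between VP and VE, or if the noise levels have a unimodal density, order $\log d$ steps are necessary.
- The best fixed grid needs $\Theta(\sqrt{\log d})$ steps. For $K$ modes the exponent $1/2$ becomes $1-1/K$. The upper and lower bounds also match in their dependence on the accuracy.
- One schedule works in every dimension with a nondecreasing budget $N(d)$ if and only if $\sum_d 1/(d\sqrt{\log d}\,N(d))$ converges.
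- Even a grid fitted to $d$ needs $\log^* d+\Theta(1/\varepsilon)$ steps once the shape of the modes along the line joining them is tested.

## 2 Related work

Biroli et al. (2024) study the speciation time, at which a trajectory commits to a class. Li and Chen (2024) and Achilli et al. (2026) show that data with several classes have a succession of such times. Aranguri et al. (2025) dilate time around the relevant noise levels and capture weights and variance in $\Theta_d(1)$ steps. Chen, Vanden-Eijnden and Xu (2025) obtain related schedules by minimizing a Lipschitz constant. In the last two works the shape of the schedule depends on the separation of the modes, which is what we forbid.

Li, Cai and Wei (2025), Aghapour and Bayraktar (2026) and Wainwright (2026) give dimension-free guarantees for stochastic samplers on Gaussian mixtures. Their schedules either sweep the whole range of scales, which takes at least order $L$ steps, or are fitted to the data, as in Wainwright's multi-block schedules. These works control the full law, whereas we control low-dimensional marginals of a deterministic sampler. We know of no earlier fixed schedule with $o(L)$ steps, and of no lower bound over all grids and all initial variances. The lower bounds of Xun and Price (2026) concern a different obstacle, namely errors in the score.

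The combinatorial ingredient is known. Sparse rulers, or difference bases, are classical (Leech, 1956). Alon, Bukh and Sudakov (2009) study sets that contain a translate of every $K$-element set, and we use their counting argument and the digit construction in the proof of their Theorem 2.1. Comparing densities across one ODE step is a technique of Li et al. (2024) and Liang, Huang and Chen (2025). Our contribution is to show that the sampling problem reduces to the combinatorial one in both directions, with only constant losses.

## 3 Results

### 3.1 Set up

Fix $K\ge2$. Let $\mathcal M_K(L)$ be the class of mixtures, in any dimension and with any weights, of the form
$$\mu=\sum_{j=0}^{K-1}p_j\,\mathcal N(m_j,\sigma^2\mathrm{Id}),\qquad \max_{i,j}|m_i-m_j|\le\sigma e^L .$$
The Gaussian mixture of Aranguri et al., with unit variance and a fixed $p\in(\frac12,1)$, is
$$\mu_d=p\,\mathcal N(r,\mathrm{Id}_d)+(1-p)\,\mathcal N(-r,\mathrm{Id}_d),\qquad |r|^2=d .$$
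It belongs to $\mathcal M_2(L)$ when $2\sqrt d\le e^L$.

We use the stochastic interpolant $I_\tau=c(1-\tau)z+\tau a$ (Albergo et al., 2023), where $z\sim\mathcal N(0,\mathrm{Id})$ and $a\sim\mu$ are independent. Its velocity field is $b_\tau(x)=\mathbb E[a-cz\mid I_\tau=x]$. On a **grid** $0=\tau_0<\dots<\tau_N=1$, the Euler scheme is
$$X_0=cz,\qquad X_{k+1}=X_k+(\tau_{k+1}-\tau_k)\,b_{\tau_k}(X_k).\tag{1}$$

A **schedule**, or time dilation, is an increasing bijection $\tau$ of $[0,1]$. Its $N$-step grid is $\tau_k=\tau(k/N)$. We write $\lambda_k=\log\frac{\tau_k}{1-\tau_k}$. The **profile** $\nu$ of the schedule is the law of $\log\frac{\tau(t)}{1-\tau(t)}$ for uniform $t$, so each interval $(\lambda_k,\lambda_{k+1})$ has $\nu$-mass $1/N$. Every positive probability density on $\mathbb R$ is the profile of a schedule.

We measure accuracy by
$$\mathrm{err}=\sup_{\dim E\le K}\mathrm{TV}(P_EX_N,\,P_Ea),$$
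where $P_E$ is the orthogonal projection on the subspace $E$. This tests the weights, the locations and the variance of the modes. Total variation in all $d$ coordinates would be unsuitable, since (1) then needs order $\sqrt d$ steps even for one Gaussian (see (2) in Appendix A).

The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K$, and on $p$ in statements about $\mu_d$. "Small $\varepsilon$" means $\varepsilon\le 1/C$.

We start with the schedules for which the dichotomy was found.

**Proposition 1 (The best compromise between VP and VE is $c=d^{1/4}$).** *Fix a $C^1$ schedule with $\dot\tau>0$ on $[0,1]$, and let constants depend on it. For $\mu_d$,*
$$\mathrm{err}\lesssim \max(c,\sqrt d/c)/N .$$
*Conversely, for small $\varepsilon$ and $d\ge\varepsilon^{-10}$, $\mathrm{err}\le\varepsilon$ requires $N\gtrsim\max(c,\sqrt d/c)/\varepsilon$.*

Thus VP and VE both cost $\sqrt d$ steps, while their geometric mean costs $d^{1/4}$. Spreading the steps evenly in $\lambda$ does much better, but the conventional designs stop there.

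**Proposition 2 (Conventional designs need $\log d$ steps).** *For $L\ge1$ and $\varepsilon\le1$, one grid with $O(L/\varepsilon)$ steps gives $\mathrm{err}\le\varepsilon$ on all of $\mathcal M_K(L)$ with $c=\sigma$.*

*Conversely, let $\varepsilon$ be small and $D\ge\varepsilon^{-20}$. Suppose that one $N$-step grid gives $\mathrm{err}\le\varepsilon$ for each $\mu_d$, $d\le D$, with $c=c_d$. Then $N\gtrsim(\log D)/\varepsilon$ in either of the following cases:*

*(a) $c_d$ and $\sqrt d/c_d$ are both nondecreasing, as for $c_d=d^\gamma$ with $0\le\gamma\le\frac12$;*

*(b) the grid comes from a schedule whose profile has a unimodal density.*

### 3.2 Ruler schedules

For $\mu_d$, the variance is decided near $\lambda=\log c$ and the weights near $\lambda=\log c-\log(2\sqrt d)$. Suppose this distance is at most $L$. Put groups of steps at $\sqrt L$ consecutive integers, and then at $\sqrt L$ further marks spaced $\sqrt L$ apart. Choose $\log c$ among the widely spaced marks so that speciation falls among the consecutive ones. As $d$ grows, $c$ stays constant for a long time and then jumps to the next mark. This design escapes both cases of Proposition 2.

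Our main result extends it to $K$ modes and shows that it is optimal. Let $N_K(L,\varepsilon)$ be the least number of steps in a grid such that every $\mu\in\mathcal M_K(L)$ has $\mathrm{err}\le\varepsilon$ for some $c>0$.

**Theorem 1 (Ruler schedules are optimal).** *For small $\varepsilon$ and $L\ge C\log(1/\varepsilon)$,*
$$N_K(L,\varepsilon)\asymp \frac{L^{1-1/K}}{\varepsilon}.$$
*The upper bound holds for all $L\ge2$ and $\varepsilon\le1$, with an explicit grid and a choice of $c$ that does not use the weights. For $K=2$, the lower bound holds even if the grid only has to serve the mixtures $\mu_d$ with $2\sqrt d\le e^L$.*

In particular, the best grid for all $\mu_d$ with $d\le D$ has $\Theta(\sqrt{\log D}/\varepsilon)$ steps. The lower bound uses only the two features considered by Aranguri et al.: the weight of one mode, and the variance orthogonal to the centers. In the hard instances every step biases these features in the same direction, so errors cannot cancel.

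The grid in Theorem 1 depends on the range $L$. The next theorem gives the exact price of removing this dependence.

**Theorem 2 (One schedule for all dimensions).** *Let $N(L)$, $L\in\mathbb N$, be nondecreasing positive integers. There is a schedule whose $N(L)$-step grids satisfy*
$$\lim_{L\to\infty}\ \sup_{\mu\in\mathcal M_K(L)}\ \inf_{c>0}\ \mathrm{err}=0$$
*if and only if*
$$\sum_{L\ge1}\frac1{L^{1/K}N(L)}<\infty .$$
*Likewise, let $N(d)$ be nondecreasing. There are a schedule and scales $c_d$ giving $\mathrm{err}\to0$ on $\mu_d$ with $N(d)$ steps if and only if $\sum_{d\ge2}1/(d\sqrt{\log d}\,N(d))<\infty$.*

For example, $\sqrt{\log d}\,(\log\log d)^{1.01}$ steps suffice, and $\sqrt{\log d}\,\log\log d$ steps do not.

### 3.3 Schedules fitted to the dimension

For comparison, we determine what is gained by fitting the whole grid to $d$. Let $\log^*d$ be the number of times the logarithm must be applied to $d$ to reach a value at most $1$.

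**Theorem 3 (A fully fitted grid needs $\log^*d$ steps).** *For small $\varepsilon$ and $d\ge\varepsilon^{-10}$, the least $N$ for which some grid and some $c$ give $\mathrm{err}\le\varepsilon$ on $\mu_d$ is $\log^*d+\Theta(1/\varepsilon)$.*

This is consistent with the $\Theta_d(1)$ result of Aranguri et al., who observe the direction $r$ through the magnetization $r\cdot X/d$. After speciation, the rejected mode retains a small posterior weight. A very long step turns this weight into a displacement that is small compared with $\sqrt d$ but large compared with the width of a mode.

### 3.4 Connection with score-based diffusion models

For an interpolant $c\alpha z+\beta a$, the DDIM sampler (Song et al., 2021) replaces the current point by the conditional expectation of the interpolant at the next time. After division by $\alpha+\beta$, this is (1) with $\tau=\beta/(\alpha+\beta)$. Our results therefore apply to DDIM with any noise schedule.

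The log signal-to-noise ratio at step $k$ is $2(\lambda_k-\log c)$, so changing $c$ is the shift of Hoogeboom et al. (2023) and Esser et al. (2024). The rule derived there corresponds to $c\propto\sqrt d$ and falls under Proposition 2(a). The linear, cosine and logit-normal schedules fall under Proposition 2(b).

Our lower bounds concern the scheme (1), and we make no claim about other solvers. The upper bounds use the exact velocity field, and their long steps could amplify errors in a learned one. We have not optimized constants or run experiments.

## References

- Achilli, Benedetti, Biroli, Mézard (2026). Theory of speciation transitions in diffusion models with general class structure. arXiv:2602.04404.
- Aghapour, Bayraktar (2026). When diffusion model can ignore dimension: an entropy-based theory. arXiv:2605.07969.
- Albergo, Boffi, Vanden-Eijnden (2023). Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
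- Alon, Bukh, Sudakov (2009). Discrete Kakeya-type problems and small bases. *Israel J. Math.*; arXiv:0711.1604.
- Aranguri, Biroli, Mézard, Vanden-Eijnden (2025). Optimizing noise schedules of generative models in high dimensions. arXiv:2501.00988.
- Biroli, Bonnaire, de Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Chen, Vanden-Eijnden, Xu (2025). Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629.
- Esser et al. (2024). Scaling rectified flow transformers for high-resolution image synthesis. arXiv:2403.03206.
- Hoogeboom, Heek, Salimans (2023). Simple diffusion: end-to-end diffusion for high resolution images. *ICML*.
- Leech (1956). On the representation of $1,2,\dots,n$ by differences. *J. London Math. Soc.*
- Li, Cai, Wei (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
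- Li, Chen (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*.
- Li, Wei, Chi, Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Liang, Huang, Chen (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.
- Song, Meng, Ermon (2021). Denoising diffusion implicit models. *ICLR*.
- Wainwright (2026). Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A General results

Dividing $a$, $c$ and $X_k$ by $\sigma$, we assume $\sigma=1$ throughout the appendices. Put $R_{ij}=|m_i-m_j|$ and
$$\theta_k=e^{\lambda_k}/c,\qquad \varphi_k=\arctan\theta_k,\qquad s_k=\sin\varphi_k,\qquad \gamma_k=\cos\Delta\varphi_k,$$
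where $\Delta$ denotes a forward difference. Thus $\varphi_0=0$ and $\varphi_N=\pi/2$.

Let $\rho_s=\sum_jp_j\mathcal N(sm_j,\mathrm{Id})$. Let $\pi_j(u)$ be the posterior probability of component $j$ under $\rho_s$, and put $M_s(u)=\sum_j\pi_j(u)m_j$.

**Lemma 1.** *Let $v_k^2=c^2(1-\tau_k)^2+\tau_k^2$ and $U_k=X_k/v_k$. Then $U_0=z$, $U_N=X_N$, and $U_{k+1}=T_k(U_k)$, where*
$$T_k(u)=s_{k+1}M_{s_k}(u)+\gamma_k\big(u-s_kM_{s_k}(u)\big).$$

*Proof.* Write $a=m+g$, with $m$ the random center and $g$ standard normal. Then
$$I_{\tau_k}/v_k=s_km+z\cos\varphi_k+g\sin\varphi_k .$$
Condition on this being $u$, and put $w=u-s_kM_{s_k}(u)$. The conditional means of $m$, $z$ and $g$ are $M_{s_k}(u)$, $w\cos\varphi_k$ and $w\sin\varphi_k$. Since $I_\tau$ is affine in $\tau$, step (1) maps $x$ to $\mathbb E[I_{\tau_{k+1}}\mid I_{\tau_k}=x]$. Substituting the three means gives the formula. ∎

The lemma shows that translating or rotating $\mu$ translates or rotates the law of $X_N$. It also shows that, in a direction orthogonal to all the centers, $X_N$ is a centered Gaussian with standard deviation
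$$\Gamma=\prod_k\gamma_k\le\exp\Big(-\tfrac12\sum_k(\Delta\varphi_k)^2\Big)\le e^{-\pi^2/(8N)}.\tag{2}$$

**Lemma 2.** *Let $S(R)=\sum_{k:\,\theta_k<1}(R\,\Delta\theta_k)^2e^{-R^2\theta_k^2/20}$. Then*
$$\mathrm{err}\lesssim\sum_k(\Delta\varphi_k)^2+\sum_{i<j:\ R_{ij}>1}S(R_{ij}).$$

*Proof.* The claim is trivial for $N=1$, so assume that all $\gamma_k>0$. Given $E$, project onto the span of $E$ and the centers. This space has dimension $n\le2K$, and the projected process obeys the same recursion, so we work there. Since $U_0\sim\rho_0$, $a\sim\rho_1$, and maps do not increase total variation,
$$\mathrm{TV}(U_N,a)\le\sum_k\mathrm{TV}\big((T_k)_\#\rho_{s_k},\rho_{s_{k+1}}\big).$$

Fix a step and write $s=s_k$, $s'=s+h=s_{k+1}$, $\gamma=\gamma_k$ and $T=T_k$. Put
$$w=u-sM_s(u),\qquad \xi_j=m_j-M_s(u),\qquad \Sigma=\sum_j\pi_j\xi_j\xi_j^\top .$$
Because $\nabla M_s=s\Sigma$,
$$\nabla T=\gamma\,\mathrm{Id}+(s'-\gamma s)s\Sigma\succeq\gamma(\mathrm{Id}+hs\Sigma).$$
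Hence $T$ is the gradient of a smooth strongly convex function, and so a diffeomorphism. The error of the step therefore equals $\mathbb E_{\rho_s}(1-Q)_+$, where $Q=\rho_{s'}(Tu)\det\nabla T/\rho_s(u)$.

By Jensen's inequality and $\sum_j\pi_j\xi_j=0$,
$$\frac{\rho_{s'}(Tu)}{\rho_s(u)}=\sum_j\pi_j\,e^{\frac12|w-s\xi_j|^2-\frac12|\gamma w-s'\xi_j|^2}\ge e^{-(hs+h^2/2)\operatorname{tr}\Sigma}.$$
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\det\nabla T\ge\gamma^n e^{hs\operatorname{tr}\Sigma-\frac12h^2s^2(\operatorname{tr}\Sigma)^2}.$$
The terms of first order in $h$ cancel in the product, which gives
$$1-Q\le n(1-\gamma)+\tfrac{h^2}2\big(\operatorname{tr}\Sigma+s^2(\operatorname{tr}\Sigma)^2\big).$$

Now $\operatorname{tr}\Sigma=\sum_{i<j}\pi_i\pi_jR_{ij}^2$, and Cauchy–Schwarz gives $(\operatorname{tr}\Sigma)^2\le\sum_{i<j}\pi_i\pi_jR_{ij}^4$. Moreover,
$$\mathbb E_{\rho_s}\pi_i\pi_j\le\mathbb E_{\rho_s}\sqrt{\pi_i\pi_j}=\sqrt{p_ip_j}\,e^{-s^2R_{ij}^2/8}.$$
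So the error of the step is at most
$$K(\Delta\varphi_k)^2+C\sum_{i<j}(hR_{ij})^2e^{-s^2R_{ij}^2/10}.$$

We have $h\le\Delta\varphi_k\le\Delta\theta_k$. A term of the last sum is $O((\Delta\varphi_k)^2)$ if $R_{ij}\le1$. The same holds if $\theta_k\ge1$, since then $s^2\ge\frac12$. In the remaining case $s^2\ge\theta_k^2/2$, and the term is bounded by the corresponding term of $S(R_{ij})$. ∎

**Scales of a mixture.** Each $\mu\in\mathcal M_K(L)$ has integers $\ell_1,\dots,\ell_{K-1}\in[0,L]$, which we call its *scales*, such that every $R_{ij}>1$ lies in $[e^\ell,3Ke^\ell]$ for some scale $\ell$. To see this, take a minimum spanning tree of the centers. If $R$ is the length of the longest edge on the tree path from $m_i$ to $m_j$, then $R\le R_{ij}\le KR$. We may therefore take $\ell=\lfloor\log\max(R,1)\rfloor$ for each of the $K-1$ edge lengths $R$.

**Lemma 3.** *Let $\psi$ satisfy $\int_{\lambda_k}^{\lambda_{k+1}}\psi\le\delta$ for every $k$. Suppose that $\psi(\log c+x)\ge e^{-|x|}$ for all $x$, and that for each scale $\ell$ of $\mu$,*
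$$\psi(\log c-\ell+x)\ge\begin{cases}e^x,&x\le0,\\ 1/(1+x),&0\le x\le\ell+1.\end{cases}$$
*Then $\mathrm{err}\lesssim\delta$.*

*Proof.* We may assume $\delta\le\frac12$. Since $\frac{d}{dx}\arctan e^x\le e^{-|x|}$, every $\Delta\varphi_k$ is at most $\delta$. Thus $\sum_k(\Delta\varphi_k)^2\le\pi\delta/2$. Since $\int_0^1e^{-x}dx>\frac12$, the condition $\theta_k<1$ implies $\theta_{k+1}<e$.

Let $R\in[e^\ell,3Ke^\ell]$ for a scale $\ell$, and put $t_k=e^\ell\theta_k$ and $\bar t_k=\max(t_k,1)$. Define $G(t)=t$ for $t\le1$ and $G(t)=1+\log(1+\log t)$ for $t\ge1$. When $\theta_k<1$, the hypothesis gives
$$\Delta G_k:=G(t_{k+1})-G(t_k)\le\delta\le\tfrac12 .$$
It follows that $t_{k+1}\le e\,\bar t_k^{\,2}$. Since $1/G'(t)\le\max(t,1)^2$, we get $\Delta t_k\le e^2\,\bar t_k^{\,4}\Delta G_k$. Also $G(t_{k+1})\le t_k+\frac12$. Summing over the $k$ with $\theta_k<1$,
$$S(R)\lesssim\delta\sum_k\Delta G_k\,\bar t_k^{\,8}e^{-t_k^2/20}\lesssim\delta\sum_k\Delta G_k\,e^{-G(t_{k+1})}\le\delta\int_0^\infty e^{-x}dx .$$
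Lemma 2 completes the proof. ∎

## B Each scale needs its own group of steps

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put
$$P_q(u,t)=\frac{qe^{tu-t^2/2}}{1-q+qe^{tu-t^2/2}} .$$
We first show that the trajectory separating two modes of unequal weight is convex.

**Lemma 4.** *For $q\in(0,\frac12)$ and $t\ge0$, let $\zeta(t)$ solve $(1-q)\bar\Phi(\zeta)=q\bar\Phi(t-\zeta)$. Then $\Phi(\zeta(0))=1-q$, and*
$$\zeta'=P_q(\zeta,t)<\tfrac12,\qquad \zeta''>0,\qquad \frac t2<\zeta<\frac t2+\frac1t\log\frac{1-q}q .$$

*Proof.* The solution is unique by monotonicity, and smooth in $(t,q)$ by the implicit function theorem. Setting $t=0$ gives the first claim, and differentiating gives $\zeta'=P_q(\zeta,t)$.

Put $x=\zeta$ and $y=t-\zeta$. Since $q<\frac12$, we have $x>y$, that is, $\zeta>t/2$. Let
$$\Lambda(x)=\frac{\bar\Phi(x)}{\Phi'(x)}=\int_0^\infty e^{-xv-v^2/2}dv .$$
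The defining equation gives
$$\frac{\zeta'}{1-\zeta'}=\frac q{1-q}\,e^{t\zeta-t^2/2}=\frac{\Lambda(x)}{\Lambda(y)}<1 .$$
This proves $\zeta'<\frac12$ and the upper bound on $\zeta$.

The derivative of $t\zeta-t^2/2$ is $x\zeta'-y(1-\zeta')$. Hence $\zeta''$ has the sign of $x\Lambda(x)-y\Lambda(y)$. This is positive if $y\le0$, because $x>0$. It is also positive if $y>0$, because $x\Lambda(x)=\int_0^\infty e^{-v-v^2/(2x^2)}dv$ is increasing for $x>0$. ∎

Fix positive weights with $p_0>p_j$ for all $j\ge1$. We take $p_0=p$ if $K=2$, and $p_0=2p_j=2/(K+1)$ otherwise. A **star mixture** has these weights, dimension at least $K$, and centers $m_0=0$ and $m_j=R_je_j$ for $1\le j<K$. We put $R_K=1$. Up to a rigid motion, $\mu_d$ with $d\ge2$ is a star mixture with $R_1=2\sqrt d$. Given $c$, the **windows** of a star mixture are
$$W_j=\big[\log(c/R_j),\ \log(c/R_j)+1\big],\qquad 1\le j\le K .$$

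**Lemma 5.** *Let $\varepsilon$ be small, and consider a star mixture with $R_j\ge\varepsilon^{-5}R_{j+1}$ for $1\le j<K$. If $\mathrm{err}\le\varepsilon$, then each window contains at least $1/(C\varepsilon)$ of the points $\lambda_k$.*

*Proof.* Let $n_j$ be the number of points in $W_j$. Let
$$V=\{x:\ x_j\le R_j/2\text{ for all }1\le j<K\}$$
be the set of points nearest to $m_0$. We use only two consequences of $\mathrm{err}\le\varepsilon$:
$$\Gamma\ge1-10\varepsilon\ge\tfrac12,\qquad \mathbb P(X_N\in V)\le p_0+2\varepsilon.\tag{3}$$
The first follows by testing the event $|x_K|\le1$, since $2\Phi(1/\Gamma)-2\Phi(1)\ge2\Phi'(2)(1-\Gamma)$. The second follows from $\mu(V)\le p_0+\bar\Phi(\varepsilon^{-5}/2)$.

**The variance window.** By (2) and (3), $\sum_k(\Delta\varphi_k)^2\le40\varepsilon$. At most $n_K+1$ steps cover the angles $[\pi/4,\arctan e]$. Cauchy–Schwarz gives $n_K+1\gtrsim1/\varepsilon$.

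**Comparison with two modes.** Fix $1\le j<K$. Write $u_k$ for the $j$-th coordinate of $U_k$, and $t_k=R_js_k$. By Lemma 1,
$$u_{k+1}=\gamma_ku_k+(t_{k+1}-\gamma_kt_k)\,\pi_j(U_k).\tag{4}$$
In particular $u_k\ge-|z_j|$, and the same bound holds for the other coordinates. The posterior satisfies
$$\frac{\pi_j}{1-\pi_j}=\frac{p_je^{f_j}}{p_0+\sum_{i\ne0,j}p_ie^{f_i}},\qquad f_i=R_is_k(U_k)_i-\tfrac12(R_is_k)^2 .$$
Since $p_j<p_0$, we always have $\pi_j\le P_{1/2}(u_k,t_k)$.

For a sharper bound at early times, put
$$q_j=\frac{p_j}{p_0+\sum_{i\ge j}p_i},\qquad q=q_j+\varepsilon<\tfrac12,$$
and work on the event $\Omega=\{|z_i|\le1/\varepsilon\text{ for }1\le i<K\}$. If $t_k\le\varepsilon^{-2}$ and $j<i<K$, then $R_is_k\le\varepsilon^3$, so $f_i\ge-2\varepsilon^2$. Dropping the terms $1\le i<j$ from the denominator gives
$$\frac{\pi_j}{1-\pi_j}\le e^{2\varepsilon^2}\frac{q_j}{1-q_j}e^{f_j}\le\frac q{1-q}e^{f_j}.$$
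Therefore, as long as $t_k\le\varepsilon^{-2}$,
$$u_{k+1}\le F_k(u_k),\qquad F_k(u)=\gamma_ku+(t_{k+1}-\gamma_kt_k)P_q(u,t_k).\tag{5}$$
Writing $P=P_q(u,t_k)$, we have $F_k'=\gamma_k+(t_{k+1}-\gamma_kt_k)t_kP(1-P)\ge\gamma_k$. If $t_k\le2$, this expression is nondecreasing in $\gamma_k$, so $F_k'\le1+\Delta t_k/2$.

**Long steps move the threshold.** Let $\zeta$ be as in Lemma 4. Since $\zeta\ge t\zeta'$,
$$F_k(\zeta(t_k))\le\zeta(t_k)+\zeta'(t_k)\Delta t_k=\zeta(t_{k+1})-E_k,\qquad E_k=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\zeta''(t)\,dt\ge0.\tag{6}$$
By compactness there is $\kappa\in(0,1]$, independent of small $\varepsilon$, with $\zeta''\ge\kappa$ on $[0,3]$. Put $h_k=\min(\Delta t_k,1)$. For $t_k<2$,
$$E_k\ge\tfrac\kappa2\,h_k\Delta t_k\ge\tfrac\kappa3\,h_k^2\,(1+\Delta t_k/2).$$

Let $\eta_j=\kappa/(9(n_j+1))$, and define $\bar u_0=\zeta(0)+\eta_j$ and $\bar u_{k+1}=F_k(\bar u_k)$. Consider
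$$g_k=\frac{(\bar u_k-\zeta(t_k))_+}{\prod_{i<k}(1+\Delta t_i/2)} .$$
When $t_k<2$ the denominator is at most $e$. So (6) and the upper bound on $F_k'$ give
$$g_{k+1}\le\big(g_k-\tfrac\kappa9h_k^2\big)_+\qquad\text{when }t_k<2 .$$

Since $R_j$ is large, $t_k\in[1,2]$ implies $\lambda_k\in W_j$. Thus at most $n_j+1$ steps with $t_k<2$ cover $[1,2]$, and Cauchy–Schwarz gives $\sum_{t_k<2}h_k^2\ge1/(n_j+1)$. Hence $g_k=0$ at the first index with $t_k\ge2$. By (6) and monotonicity of $F_k$, we have $\bar u_k\le\zeta(t_k)$ from that index on.

**Later steps cannot undo the shift.** Suppose that $\Omega$ holds and that $z_j\le\zeta(0)+\eta_j-\varepsilon$. Let $k'$ be the first index with $t_{k'}>\varepsilon^{-2}$, which exists because $t_N=R_j$. By (5) and $F_k'\ge\gamma_k$, induction gives $u_k\le\bar u_k-\varepsilon\prod_{i<k}\gamma_i$ for $k\le k'$. Using $\Gamma\ge\frac12$ and Lemma 4,
$$u_{k'}\le\zeta(t_{k'})-\varepsilon/2\le t_{k'}/2 .$$
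Whenever $u_k\le t_k/2$, we have $\pi_j\le P_{1/2}(u_k,t_k)\le\frac12$, and (4) gives $u_{k+1}\le t_{k+1}/2$. Therefore $u_N\le R_j/2$.

**Conclusion.** The condition on $z_j$ has probability at least $1-q_j+\eta_j/C-C\varepsilon$. These conditions are independent across $j$. Also $\mathbb P(\Omega^c)\le K\varepsilon^2$, and the product $\prod_j(1-q_j)$ telescopes to $p_0$. Hence
$$\mathbb P(X_N\in V)\ge p_0+\frac1C\sum_{j=1}^{K-1}\eta_j-C\varepsilon .$$
Comparing with (3) gives $\eta_j\lesssim\varepsilon$, that is, $n_j+1\gtrsim1/\varepsilon$. For small $\varepsilon$ this is the claim. ∎

## C Conventional designs need $d^{1/4}$ or $\log d$ steps

*Proof of Proposition 1.* The profile has density $\tau(1-\tau)/\dot\tau\asymp e^{-|\lambda|}$. Put $R=2\sqrt d$ and
$$w=\max(c,R/c)=\exp\max\big(|\log c|,\,|\log(c/R)|\big).$$
The scale of $\mu_d$ is $\ell=\lfloor\log R\rfloor$. The function $\psi(\lambda)=w\,e^{1-|\lambda|}$ is at least $1$ on $[\log c-\ell,\log c+1]$, and its logarithm is $1$-Lipschitz. It therefore satisfies the hypotheses of Lemma 3 with $\delta\lesssim w/N$, which gives the upper bound.

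For the converse, one of the two windows has $\nu$-mass $O(1/w)$, so it contains at most $1+O(N/w)$ grid points. Lemma 5 gives $N\gtrsim w/\varepsilon$. ∎

*Proof of Proposition 2.* For the upper bound, take $c=1$ and $\psi(\lambda)=e^{-\operatorname{dist}(\lambda,[-L,1])}$. The grid that divides its mass into $N$ equal parts satisfies Lemma 3 with $\delta=(L+3)/N$.

(a) Choose $J+1$ dimensions in $[\varepsilon^{-10},D]$, with $J\gtrsim\log D$, such that $\log\sqrt d$ increases by at least $3$ from each to the next. As $d$ grows, $W_2$ moves only to the right and $W_1$ only to the left. At each of the $J$ transitions, one of them moves by at least $3/2$. So one of them occupies at least $J/2$ disjoint positions, and Lemma 5 applies to each position.

(b) Take $d=D$. By Lemma 5, each window has $\nu$-mass $\gtrsim1/(N\varepsilon)$. So the density of $\nu$ is $\gtrsim1/(N\varepsilon)$ at some point of each window. By unimodality, the same bound holds between these points, on an interval of length $\gtrsim\log D$. Since $\nu$ has mass one, $N\gtrsim(\log D)/\varepsilon$. ∎

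## D Ruler schedules are optimal

**Lemma 6.** *For each integer $B\ge2$ there is a positive function $\Psi_B$ with $\int\Psi_B\lesssim B^{K-1}$ and the following property. If $\int_{\lambda_k}^{\lambda_{k+1}}\Psi_B\le\delta$ for every $k$, then every $\mu\in\mathcal M_K(B^K)$ has $\mathrm{err}\lesssim\delta$ for some $c$ depending only on its scales.*

*Proof.* Let $D_i(n)=\lfloor n/B^i\rfloor\bmod B$ be the $i$-th digit of $n$ in base $B$. The marks of the ruler are
$$A=\big\{n\in\{0,\dots,2B^K\}:\ D_0(n)=0,\ \text{or }D_i(n)\in\{0,1\}\text{ for some }1\le i<K\big\},$$
so $|A|\lesssim B^{K-1}$. Put $w_n=1$ for $n\in A$ and $w_n=1/B$ otherwise, and define
$$\Psi_B(\lambda)=\sum_{n=0}^{2B^K}w_n\,e^{1-|\lambda-n|}.$$
Its mass is $O(B^{K-1})$.

Let $\ell_1,\dots,\ell_{K-1}$ be the scales of $\mu$. There is an integer $n\in[B^K,2B^K)$ with
$$D_0(n)=0,\qquad D_i(n-\ell_i)=0\quad(1\le i<K).$$
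Indeed, $D_i(n-\ell_i)$ depends only on digits $0,\dots,i$ of $n$, and it takes every value as digit $i$ varies. The digits can therefore be chosen in increasing order. Set $c=e^n$.

We check the hypotheses of Lemma 3 for $\psi=\Psi_B$. Both $n$ and $n-\ell_i$ belong to $A$, which gives the two exponential lower bounds. For $0\le x\le\ell_i+1$, put $j=\min(\lfloor x\rfloor,\ell_i)$. Then $|x-j|\le1$, so
$$\Psi_B(n-\ell_i+x)\ge w_{n-\ell_i+j}.$$
If $j\le B$, then $D_i(n-\ell_i+j)\in\{0,1\}$ and this weight equals $1$. If $j>B$, the weight is at least $1/B\ge1/(1+x)$. ∎

**Lemma 7.** *Let $\varepsilon$ be small and $L\ge C\log(1/\varepsilon)$. There is a finite family $\mathcal F_L\subset\mathcal M_K(L)$ of star mixtures satisfying the separation condition of Lemma 5, with the following property. However $c$ is chosen for each member, there are $\gtrsim L^{1-1/K}$ integers $n$ such that $[n-1,n+2]$ contains a window of some member. For $K=2$, the members are mixtures $\mu_d$ with $e^{L/4}\le2\sqrt d\le e^L$.*

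*Proof.* Consider the integer tuples $\ell_1>\dots>\ell_K=0$ whose consecutive gaps lie in $[L/(2K),L/K]$. There are $\gtrsim L^{K-1}$ of them. For each, take a star mixture with $\log R_j\in[\ell_j,\ell_j+1]$. When $K=2$, take $\mu_d$ with $d=\lceil e^{2\ell_1}/4\rceil$. For $L\ge C\log(1/\varepsilon)$, these mixtures are separated as required and belong to $\mathcal M_K(L)$.

Let $H$ be the set of integers described in the statement. For each member, the $K$ integers $\lfloor\log c\rfloor-\ell_j$ belong to $H$, and their differences determine the tuple. Hence $|H|^K\gtrsim L^{K-1}$. ∎

*Proof of Theorem 1.* For the upper bound, take $B=\lceil L^{1/K}\rceil$ and the grid that divides the mass of $\Psi_B$ into $N$ equal parts. Lemma 6 gives $\mathrm{err}\lesssim L^{1-1/K}/N$.

For the lower bound, choose for each member of $\mathcal F_L$ a value of $c$ with $\mathrm{err}\le\varepsilon$. By Lemmas 5 and 7, there are $\gtrsim L^{1-1/K}$ intervals $[n-1,n+2]$ that each contain $\gtrsim1/\varepsilon$ grid points. A point lies in at most four such intervals, so $N\gtrsim L^{1-1/K}/\varepsilon$. ∎

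*Proof of Theorem 2.* Put $B_i=2^i$ and $L_i=B_i^K$. Since $N$ is nondecreasing, grouping the terms between consecutive $L_i$ shows that the series in the theorem converges if and only if
$$\sum_iB_i^{K-1}/N(L_i)<\infty.\tag{7}$$

**Sufficiency.** Assume (7). Choose positive numbers $g_i\to\infty$ with $\sum_{i\ge1}g_iB_i^{K-1}/N(L_{i-1})<\infty$. Then
$$\Psi=\sum_{i\ge1}\frac{g_i}{N(L_{i-1})}\,\Psi_{B_i}$$
has finite mass $Z$. Take the schedule with profile $\Psi/Z$. Suppose that $L_{i-1}<L\le L_i$ and that at least $N(L)$ steps are used. Then each step has $\Psi_{B_i}$-mass at most $Z/g_i$. By Lemma 6, every $\mu\in\mathcal M_K(L)$ has $\mathrm{err}\lesssim Z/g_i$ for some $c$, and this bound tends to zero.

**Necessity.** Let $\nu$ be the profile of a schedule with the stated property. Fix $\varepsilon$ small enough that Lemma 5 gives at least two points in each window. For large $L$, each member of $\mathcal F_L$ has $\mathrm{err}\le\varepsilon$ for some $c$, using at most $N(L)$ steps. Each of its windows contains a whole step and so has $\nu$-mass at least $1/N(L)$.

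Arrange the numbers $\nu([n-1,n+2])$, $n\in\mathbb Z$, in nonincreasing order as $\omega_1\ge\omega_2\ge\cdots$. Their sum is at most $4$. By Lemma 7, there is $\kappa'>0$ such that, for large $i$,
$$\omega_j\ge1/N(L_i)\qquad\text{for all }j\le\kappa'B_i^{K-1}.$$
Summing over $\kappa'B_{i-1}^{K-1}<j\le\kappa'B_i^{K-1}$, and then over $i$, gives (7).

**The mixtures $\mu_d$.** Put $\tilde N(L)=N(\lceil e^{2L}\rceil)$. Grouping the dimensions in $[e^{2L},e^{2L+2})$ shows that the series in $d$ converges if and only if $\sum_L1/(\sqrt L\,\tilde N(L))$ does. The members of $\mathcal F_L$ have dimensions tending to infinity and use at most $\tilde N(L)$ steps, so the necessity argument applies. Conversely, if $L=\lceil\log(2\sqrt d)\rceil$, then $\mu_d\in\mathcal M_2(L)$ and $N(d)\ge\tilde N(L-2)$. So the sufficiency argument applies with the budget $\tilde N(L-2)$. ∎

## E A fully fitted grid needs $\log^*d$ steps

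*Proof of Theorem 3.* Put $R=2\sqrt d\le d$.

**Upper bound.** Take $c=1$ and $\delta\le1$. Define $y_0=0$ and $y_{i+1}=y_i+\delta e^{y_i^2/80}$, stopping at the first $y_i\ge R$. Let the $\theta_k$ consist of the points $y_i/R$ together with the points $\tan(\pi i/(2n))$, $0\le i\le n$, where $n=\lceil1/\delta\rceil$. Then $\sum_k(\Delta\varphi_k)^2\lesssim\delta$.

Subdividing a step does not increase its contribution to $S(R)$. Since $y_i\ge i\delta$,
$$S(R)\le\sum_i(\Delta y_i)^2e^{-y_i^2/20}\le\delta^2\sum_{i\ge0}e^{-i^2\delta^2/40}\lesssim\delta .$$
Lemma 2 gives $\mathrm{err}\lesssim\delta$.

An interval $[j,j+1)$ contains at most $1+e^{-j^2/80}/\delta$ of the $y_i$. Hence $O(1/\delta)$ of them lie below $160/\delta$. Above this level $y_{i+1}\ge e^{y_i}$, so at most $\log^*R$ further steps reach $R$. Taking $\delta=\varepsilon/C$ gives $N\le\log^*d+O(1/\varepsilon)$.

**Lower bound.** Suppose $\mathrm{err}\le\varepsilon$, and view $\mu_d$ as a star mixture. In (4) the posterior is now exactly $P_q(u_k,t_k)$ with $q=1-p$, so the sequence $u_k$ depends only on $z_1$. Using $\Gamma\ge\frac12$, we get
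$$u_k\ge-|z_1|,\qquad u_N\ge-|z_1|+\tfrac12\sum_k\Delta t_k\,P_q(u_k,t_k).$$
Since $\mathbb P(u_N\le3)\ge p\,\Phi(3)-\varepsilon>\mathbb P(|z_1|>3)$, some $z_1\in[-3,3]$ leads to $u_N\le3$. For that trajectory, $\Delta t_k\,P_q(-3,t_k)\le12$ for every $k$. Hence
$$t_{k+1}\le t_k+\frac{12}q\,e^{3t_k+t_k^2/2}\le\frac{13}q\,e^{3t_k+t_k^2/2}.$$

Choose a constant $C_1\ge3$ with $(C_1+13/q)^2\le e^{C_1^2}$, and put $x_k=(t_k+C_1)^2$. Then $x_{k+1}\le e^{x_k}$, so $\log^*x_k$ increases by at most one in each step.

By Lemma 5, the last grid point in $W_1$ has index $k_0\gtrsim1/\varepsilon$. It satisfies $t_{k_0}\le e$, so $x_{k_0}\le C$. On the other hand, $x_N\ge R^2\ge d$. Therefore $N\ge k_0+\log^*d-C$. For small $\varepsilon$, this gives $N-\log^*d\gtrsim1/\varepsilon$. ∎
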